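\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Adaptive confidence bands in fixed design regression:\\ the critical separation under a general error law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Gaussian errors of known variance, Mass\'e and Meiniel found how far two H\"older balls must be separated for an honest and adaptive confidence band to exist: the answer is the minimax sup-norm rate of the larger ball. We determine the critical separation for every error density satisfying the Cs\"org\H{o}--R\'ev\'esz condition, for all smoothness indices and all levels. It is governed by a Kullback--Leibler divergence truncated at $\log n$, and it can be of smaller order than the minimax rate. For uniform errors and smoothness $r$ it is $n^{-r/(r+1)}$, whereas the minimax rate is $(\log n/n)^{r/(r+1)}$. For symmetric errors, a single band built from signed ranks attains the critical separation and the optimal diameters with no knowledge of the error law.
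\end{abstract}

\section{Introduction}

Consider the observations
\begin{equation}\label{model}
Y_i=f(x_i)+\eps_i,\qquad x_i=i/n,\quad 1\le i\le n,
\end{equation}
where $f$ is unknown and the $\eps_i$ are independent copies of a variable $\eps$ with density $p$ and distribution function $F=1-\bar F$. No moment is required. We use the condition of Cs\"org\H{o} and R\'ev\'esz \cite{CR} in the following form.
\begin{itemize}
\item[(CR)] The density $p$ is positive and locally Lipschitz on an open interval $O$, vanishes outside $O$, and satisfies $F\bar F|p'|\le\gamma p^2$ almost everywhere on $O$, for some $\gamma\ge1$.
\end{itemize}
Every log-concave density satisfies (CR) with $\gamma=1$, because $F$ and $\bar F$ are then log-concave. All Student, Gamma and Beta densities satisfy it for some $\gamma$.

The parameter spaces are those of Mass\'e and Meiniel \cite{MM}. Fix $0<r<s$ and $B>0$. Let $a_k(f)$ and $b_{jk}(f)$ be the scaling and wavelet coefficients of $f$ in a sufficiently regular Daubechies basis of $[0,1]$, and put
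\[
\|f\|_{t,\infty}=\max\Big(\sup_k|a_k(f)|,\ \sup_{j,k}2^{j(t+1/2)}|b_{jk}(f)|\Big),\qquad
\Sigma(t)=\{f\in C[0,1]:\|f\|_{t,\infty}\le B\}.
\]
Let $m=\lfloor s\rfloor+1$, and let $\omega(f,h)$ be the supremum of the absolute $m$-th differences of $f$ with step at most $h$ and nodes in $[0,1]$. We only use the inclusion $\Sigma(s)\subset\Sigma(r)$ and the equivalence of norms \cite{CDV,GNbook}
\begin{equation}\label{norm}
\|f\|_{t,\infty}\simeq\|f\|_\infty+\sup_{h>0}h^{-t}\omega(f,h),\qquad t\in\{r,s\},
\end{equation}
where $\simeq$ denotes two-sided bounds up to constants. In particular there is $B_1$ such that $\|f\|_\infty\le B_1$ and $\omega(f,h)\le B_1h^t$ on $\Sigma(t)$.

\begin{definition}[Honesty]
A confidence band $C_n$ is a family of intervals $[c_n(x),c_n'(x)]$, $x\in[0,1]$, computed from the data. Its diameter is $|C_n|=\sup_x(c_n'(x)-c_n(x))$. It is honest with level $\alpha$ over sets $\mathcal P_n$ if $\liminf_n\inf_{f\in\mathcal P_n}P_f(f\in C_n)\ge1-\alpha$.
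\end{definition}

A band that is honest over $\Sigma(r)$ cannot shrink at the optimal rate on $\Sigma(s)$; see Low \cite{Low} and Genovese and Wasserman \cite{GW}. One remedy is to assume self-similarity, as in \cite{GN,Bull,CCK,Arm}. Another, due to Hoffmann and Nickl \cite{HN} in density estimation, is to remove a neighbourhood of $\Sigma(s)$. With $d$ the sup-norm distance, their model is
\[
\mathcal P_n=\Sigma(s)\cup\tilde\Sigma(r,\rho_n),\qquad \tilde\Sigma(r,\rho_n)=\{f\in\Sigma(r):d(f,\Sigma(s))\ge\rho_n\}.
\]
Mass\'e and Meiniel \cite[Theorem 2]{MM} treat (\ref{model}) with Gaussian errors of known variance. Writing $r_n(t)=(\log n/n)^{t/(2t+1)}$, they show that a separation $\rho_n$ of order $r_n(r)$ is sufficient for adaptation, and that it is necessary when $r>1/2$ and $\alpha<1/2$. In both \cite{HN} and \cite{MM}, the critical separation is thus the minimax rate over $\Sigma(r)$. The separation approach has also been developed for $L^q$ confidence sets \cite{BN,Car} and for binary regression \cite{AL}. We are not aware of a determination of the critical separation for bands under non-regular errors.

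To state ours, define for $T\ge1$, $u\in\mathbb R$ and $\delta\ge0$
\begin{align*}
J_T(u)&=\int\Big(\sqrt{p(y-u)}-\sqrt{p(y)}\Big)^2\min\Big\{T,\ 1+\log_+\frac{p(y-u)}{p(y)}\Big\}\,dy,\\
\cJ_T(\delta)&=\min\Big\{\sup_{0\le u\le\delta}J_T(u),\ \sup_{0\le u\le\delta}J_T(-u)\Big\}.
\end{align*}
Here $J_1$ is the squared Hellinger distance, and $J_\infty$ is within absolute constants of the Kullback--Leibler divergence. Set
\begin{align}
w_n(t)&=\inf\{\delta>0:\ n\delta^{1/t}\cJ_1(\delta)\ge\log n\},\label{w}\\
\rho_n^*&=\inf\{\delta>0:\ n\delta^{1/r}\cJ_{\log n}(\delta)\ge\log n\}.\label{rho}
\end{align}
The first sequence is the benchmark which replaces $r_n(t)$.

\begin{proposition}\label{bench}
Let $t\in\{r,s\}$ and $0<\alpha<1$. There is $c>0$ such that every band that is honest with level $\alpha$ over $\Sigma(t)$ satisfies $\sup_{f\in\Sigma(t)}E_f|C_n|\ge cw_n(t)$ for $n$ large.
\end{proposition}

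Under (CR) this bound is attained, by Propositions \ref{null} and \ref{diam} below. For errors with power behaviour at an endpoint, estimation rates of this form are known from Jirak, Meister and Rei\ss{} \cite{JMR} and Drees, Neumeyer and Selk \cite{DNS}.

\begin{definition}[Adaptivity]
A band is adaptive over $\mathcal P_n$ if
\[
\sup_{f\in\Sigma(s)}E_f|C_n|=O(w_n(s)),\qquad \sup_{f\in\tilde\Sigma(r,\rho_n)}E_f|C_n|=O(w_n(r)).
\]
\end{definition}

We prove that the critical separation is $\rho_n^*$, and that it can be attained without knowing a symmetric $p$.

Several ideas are borrowed. The lower bound starts from a mixture of disjoint bumps, as in \cite{LT,HN,MM}. Divergences between Hellinger and Kullback--Leibler are known to govern simple testing with unequal error probabilities; see Pensia, Jog and Loh \cite{PJL}. Confidence regions obtained by inverting multiscale tests on residuals appear in \cite{Du,DKM}. Rohde \cite{Ro} uses multiscale signed ranks, and Arias-Castro et al.\ \cite{ACTW} use rank scans. For a scalar location parameter, Compton and Valiant \cite{CV} and Wang and Gao \cite{WG} adapt to unknown symmetric log-concave errors. The latter express the Hellinger modulus through quantiles, and the relation $\cJ_1\simeq V$ in Section \ref{law} is of the same kind.

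Section 2 states the results and derives them from four propositions. These, and Proposition \ref{bench}, are proved in Section 3.

\section{Existence of honest and adaptive bands}

\subsection{The main results}

\begin{theorem}\label{main}
Let $s>r>0$, $B>0$ and $0<\alpha<1$, and let $p$ satisfy (CR). There are constants $0<c<L<\infty$ with the following properties.
\begin{itemize}
\item[(a)] Let $C_n$ be honest with level $\alpha$ over $\mathcal P_n$. For all large $n$ such that $\rho_n\le c\rho_n^*$, its expected diameter at $f=0$ is at least $c\rho_n^*$. If $C_n$ is also adaptive, then $\liminf_n\rho_n/\rho_n^*\ge c$.
\item[(b)] If $\rho_n\ge L\rho_n^*$, there is a band that is honest with level $\alpha$ and adaptive over $\mathcal P_n$.
\item[(c)] There is a band, honest with level $\alpha$ over the whole of $\Sigma(r)$, whose expected diameter is $O(\rho_n^*)$ uniformly on $\Sigma(s)$ and $O(w_n(r))$ uniformly on $\Sigma(r)$.
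\end{itemize}
Part (a) holds for every density $p$.
\end{theorem}

The best diameter on $\Sigma(s)$ is therefore of order $w_n(s)$ above the threshold and of order $\rho_n^*$ below it. The bands of Theorem \ref{main} use $p$. Under symmetry this is not needed.

\begin{theorem}\label{free}
There is a band $C_n$, depending only on the data and on $r,s,B$, with the following properties.
\begin{itemize}
\item[(a)] For every even density $p$ satisfying (CR) and every $0<\alpha<1$, there is $L$ such that $C_n$ is honest with level $\alpha$ and adaptive over $\mathcal P_n$ whenever $\rho_n\ge L\rho_n^*$.
\item[(b)] For every symmetric error law, with or without a density, the expected diameter of $C_n$ is $O(r_n(t))$ uniformly on $\Sigma(t)$, $t=r,s$. Moreover there is $L$ such that $\inf_{f\in\mathcal P_n}P_f(f\in C_n)\to1$ whenever $\rho_n\ge Lr_n(r)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
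Under (CR), the critical separation $\rho_n^*$ has the order of the minimax rate $w_n(r)$ if and only if $\cJ_{\log(1/\delta)}(\delta)=O(\cJ_1(\delta))$ as $\delta\to0$. For $0<a<2$ one has the following orders.
\[
\begin{array}{l|c|c}
\text{error law}&w_n(t)&\rho_n^*\\\hline
\text{Gaussian, Laplace, logistic, Student}&(\log n/n)^{t/(2t+1)}&(\log n/n)^{r/(2r+1)}\\
\text{Gamma with shape }a&(\log n/n)^{t/(at+1)}&(\log n/n)^{r/(ar+1)}\\
p(y)\propto(1-y^2)^{a-1}\text{ on }(-1,1)&(\log n/n)^{t/(at+1)}&n^{-r/(ar+1)}
\end{array}
\]
\end{corollary}

For Gaussian errors we recover the theorem of \cite{MM}, without the conditions $r>1/2$ and $\alpha<1/2$ and without knowledge of the variance. The case $a=1$ shows that exponential and uniform errors have the same minimax rates but different critical separations.

All asymptotic statements are for a fixed error law, on which the constants may depend. As in \cite{HN,MM}, the radius $B$ is known, and we claim neither sharp constants nor computational efficiency.

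From now on $T=\log n$ and $n$ is large. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$, $\delta$ or $f$.

\subsection{Proof of the lower bound}\label{lb}

We first compare the rates. Since $\cJ_T$ is nondecreasing, (\ref{rho}) gives, for $\delta=\eta\rho_n^*$,
\begin{equation}\label{scale}
n\delta^{1/r}\cJ_T(\delta)\le\eta^{1/r}T\ \text{ if }\eta<1,\qquad n\delta^{1/r}\cJ_T(\delta)\ge\eta^{1/r}T\ \text{ if }\eta>1.
\end{equation}
The same holds with $(w_n(t),t,\cJ_1)$ in place of $(\rho_n^*,r,\cJ_T)$.

\begin{lemma}\label{rates}
For every density $p$ we have $\cJ_1\le\cJ_T\le T\cJ_1$, and $\cJ_1(k\delta)\le k^2\cJ_1(\delta)$ for integers $k\ge1$. Moreover
\[
n^{-t}\le w_n(t)\le Cr_n(t),\qquad T^{-r}w_n(r)\le\rho_n^*\le w_n(r),\qquad w_n(s)=o(\rho_n^*).
\]
\end{lemma}

\begin{proof}
The function $J_1(u)^{1/2}=\|\sqrt{p(\cdot-u)}-\sqrt p\|_2$ is even, continuous, subadditive and at most $\sqrt2$, and it vanishes only at $0$. This gives the first two claims. It also gives $c\delta^2\le\cJ_1(\delta)\le2$ for $\delta\le1$, whence the bounds on $w_n(t)$. The bounds on $\rho_n^*$ follow from the first claim and (\ref{scale}) for $w_n(r)$.

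Let $w=w_n(r)$ and $k=\lceil T^{r+1}\rceil$. By continuity $nw^{1/r}\cJ_1(w)=T$, so that
\[
n(w/k)^{1/s}\cJ_1(w/k)\ge k^{-2-1/s}w^{1/s-1/r}T\ge T.
\]
Hence $w_n(s)\le w/k\le\rho_n^*/T$.
\end{proof}

Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$, with $\chi(1/2)=1$. For $t\in\{r,s\}$ and small $\delta>0$, let
\[
h=K\delta^{1/t},\qquad M=\lfloor1/(2h)\rfloor,\qquad f_j(x)=\delta\chi(x/h-j+1),\quad1\le j\le M.
\]
Any sum $f=\sum_j\vartheta_jf_j$ with $|\vartheta_j|\le1$ satisfies $\omega(f,\tau)\le C\delta\min\{1,(\tau/h)^m\}\le CK^{-t}\tau^t$. By (\ref{norm}) we can fix $K$ so that all these sums lie in $\Sigma(t)$. Each $f_j$ is nonzero at no more than $nh+1$ design points.

Take $t=r$. The $m$-th difference of $f_j$ with step $h$, started at its peak, has modulus $\delta$. The same difference of a function in $\Sigma(s)$ is at most $B_1h^s=o(\delta)$. Thus, for small $\delta$,
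\begin{equation}\label{far}
d(\pm f_j,\Sigma(s))\ge2^{-m-1}\delta.
\end{equation}

\begin{proposition}\label{mix}
Let $\beta>0$. There is $\eta\in(0,1)$ such that the following holds for $t=r$, $\delta=\eta\rho_n^*$, $n$ large and some $\varsigma=\varsigma_n\in\{-1,1\}$. For every $G\subset\{1,\dots,M\}$ with $|G|\ge n^{1/(2r+2)}$ and every event $A$,
\[
P_0(A)\ge\frac1{|G|}\sum_{j\in G}P_{\varsigma f_j}(A)-\beta.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Take $\beta=(1-\alpha)/4$ and $k=\lceil1/\beta\rceil$, and let $\delta$ be given by Proposition \ref{mix}. Suppose that $\rho_n\le2^{-m-1}\delta$. By (\ref{far}), all the $\varsigma f_j$ belong to $\mathcal P_n$. Lemma \ref{rates} gives $M\ge c(n/T)^{1/(2r+1)}$, so we may choose $k$ disjoint sets $G_1,\dots,G_k$ of at least $n^{1/(2r+2)}$ indices each.

Let $A_l$ be the event that $\varsigma f_j\in C_n$ for some $j\in G_l$. Honesty and Proposition \ref{mix} give $P_0(A_l)\ge1-\alpha-\beta-o(1)$. A band of diameter less than $\delta$ contains at most one bump, so $\sum_lP_0(A_l)\le1+kP_0(|C_n|\ge\delta)$. Therefore
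\[
P_0(|C_n|\ge\delta)\ge1-\alpha-2\beta-o(1)\ge\beta,
\]
and $E_0|C_n|\ge\beta\eta\rho_n^*$. Since $w_n(s)=o(\rho_n^*)$, an adaptive band can satisfy this for only finitely many $n$.
\end{proof}

\subsection{Proof of the upper bounds}

\subsubsection{Construction of the bands}

A \emph{run} is a set of consecutive indices. For $1\le N\le n$, let $\cB_N$ be the family of the \emph{blocks} $\{(j-1)N+1,\dots,jN\}$, $1\le j\le n/N$. Given a constant $\kappa$, a class $\Psi$ of score functions and numbers $R_i^\pm=R_i^\pm(e)$, consider the following conditions on $e\in\mathbb R^n$:
\begin{align}
&\Big|\sum_{i\in I}\psi(e_i)\Big|\le\sum_{i\in I}\psi(e_i)^2+\kappa T,\tag{A1}\\
&\sum_{i\in I}\log_+(k/R_i^\pm)\le2|I|k/n+\kappa T,\tag{A2}\\
&\sum_{I\in\cB_N}\ \sum_{i,j\in I,\ i\ne j}\psi(e_i)\psi(e_j)\le\kappa T\Big(\sum_{I\in\cB_N}\big(\#\{i\in I:\psi(e_i)\ne0\}\big)^2\Big)^{1/2}.\tag{A3}
\end{align}
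They are imposed for all runs $I$, all $\psi\in\Psi$, all $k,N\in\{1,\dots,n\}$ and both signs. We define a set $\cA\subset\mathbb R^n$ in two ways.
\begin{itemize}
\item \emph{Known law.} The class $\Psi$ consists of the functions $\psi_\delta$ of Lemma \ref{score} below, for $\delta\in\{1,2^{-1},\dots,2^{-n}\}$. We take $R_i^+=n\bar F(e_i)$ and $R_i^-=nF(e_i)$. The set $\cA$ is defined by (A1) and (A2).
\item \emph{Unknown symmetric law.} The class $\Psi$ consists of all odd nondecreasing functions $\mathbb R\to[-1,1]$. We take $R_i^\pm=\#\{j\le n:\pm e_j\ge\pm e_i\}$. The set $\cA$ is defined by (A1), (A2) and (A3). Membership then depends only on the signed ranks of $e$.
\end{itemize}
Condition (A1) will control the diameter. Condition (A2) detects a local excess of extreme residuals, which brings the separation down from $w_n(r)$ to $\rho_n^*$. When the law is unknown, many bumps together could distort the ranks and hide one another. Condition (A3) excludes this.

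Put
\[
S_t=\{g\in\Sigma(t):(Y_i-g(x_i))_{i\le n}\in\cA\},\qquad t\in\{r,s\},
\]
so that $S_s\subset S_r$. Let $S=S_s$ if $S_s\neq\emptyset$, and $S=S_r$ otherwise. The band is
\[
C_n(x)=\Big[\inf_{g\in S}g(x),\ \sup_{g\in S}g(x)\Big],
\]
with $C_n(x)=\{0\}$ if $S$ is empty. As $\cA$ is Borel and $\Sigma(t)$ is compact, the events below are universally measurable. In the next three propositions, $p$ satisfies (CR), and it is even if the second construction is used.

\begin{proposition}\label{null}
One can fix $\kappa$, depending only on $s$, so that $P((\eps_i)_{i\le n}\notin\cA)\le n^{-s-1}$ for $n\ge3$. For the second construction this holds under every symmetric law.
\end{proposition}

\begin{proposition}\label{diam}
There is $L_1$ such that, for $n$ large, $t\in\{r,s\}$ and all $f\in\Sigma(t)$,
\[
P_f\big(\|g-f\|_\infty<L_1w_n(t)\text{ for all }g\in S_t\big)\ge1-n^{-s-1}.
\]
For the second construction and an arbitrary symmetric law, this holds with $r_n(t)$ in place of $w_n(t)$.
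\end{proposition}

\begin{proposition}\label{key}
For every $\alpha\in(0,1)$ there is $L_2$ such that, for $n$ large and all $f\in\Sigma(r)$,
\[
P_f\big(\|g-f\|_\infty<L_2\rho_n^*\text{ for all }g\in S_s\big)\ge1-\alpha.
\]
\end{proposition}

\subsubsection{Proof of honesty and adaptivity}

We always have $|C_n|\le2B_1$. Let $f\in\Sigma(s)$. By Propositions \ref{null} and \ref{diam}, with probability at least $1-2n^{-s-1}$ we have $f\in S_s=S$ and $|C_n|\le2L_1w_n(s)$. So the coverage tends to one, and $E_f|C_n|\le Cw_n(s)$ because $w_n(s)\ge n^{-s}$.

Let $f\in\Sigma(r)$. Since $S\subset S_r$, Proposition \ref{diam} gives $E_f|C_n|\le Cw_n(r)$. If $d(f,\Sigma(s))\ge L_2\rho_n^*$, then $S_s$ is empty on the event of Proposition \ref{key}. Hence $f\in S_r=S$ with probability at least $1-\alpha-n^{-s-1}$. This proves Theorem \ref{main}(b) and Theorem \ref{free}(a).

For Theorem \ref{main}(c), widen $C_n$ by $L_2\rho_n^*$ on each side. The diameters have the stated orders by Lemma \ref{rates}. Suppose that $f\in S_r$ and that the event of Proposition \ref{key} occurs. Either $S_s$ is empty and $f\in S$, or $f$ is within $L_2\rho_n^*$ of an element of $S$. In both cases the widened band covers $f$.

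For Theorem \ref{free}(b), the last sentence of Proposition \ref{diam} gives the diameters as above. It also shows that $S_s\subset S_r$ is empty with probability at least $1-n^{-s-1}$ when $d(f,\Sigma(s))\ge L_1r_n(r)$. Coverage follows from Proposition \ref{null}. \qed

\section{Auxiliary results}

We first prove the two lower bounds left aside. We then draw the consequences of (CR), apply them to Propositions \ref{diam} and \ref{key}, and prove the concentration inequalities behind Proposition \ref{null}. The last subsection deals with Corollary \ref{cor}.

\subsection{Proofs of Propositions \ref{bench} and \ref{mix}}

\begin{proof}[Proof of Proposition \ref{bench}]
This is the usual hypercube argument. Take the bumps of Section \ref{lb} with $\delta=\eta w_n(t)$ and $\eta<1$, so that $M\ge n^{1/(2t+2)}$. Let $f=\sum_j\vartheta_jf_j$ with $\vartheta$ uniform on $\{0,1\}^M$. By (\ref{scale}), the two possible laws of the observations under the $j$-th bump have Hellinger affinity at least
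\[
(1-\cJ_1(\delta)/2)^{nh+1}\ge e^{-(nh+1)\cJ_1(\delta)}\ge e^{-1}n^{-K\eta^{1/t}}.
\]
The Bayes error for $\vartheta_j$ is at least a quarter of the squared affinity. By independence, no procedure recovers $\vartheta$ with probability larger than $(1-cn^{-2K\eta^{1/t}})^M$, which tends to $0$ if $\eta$ is small. On the event $\{f\in C_n,\ |C_n|<\delta\}$ the band determines $\vartheta$. So the average probability of $|C_n|\ge\delta$ is at least $1-\alpha-o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mix}]
Choose the sign $\varsigma$ that attains the minimum in $\cJ_T(\delta)$. By (\ref{scale}), and since $\cJ_T(\delta)\le T\cJ_1(\delta)=o(T)$,
\begin{equation}\label{budget}
\sum_iJ_T(\varsigma f_j(x_i))\le(nh+1)\cJ_T(\delta)\le\zeta T,\qquad\zeta=2K\eta^{1/r}.
\end{equation}
For a shift $u$, write $p_u=p(\cdot-u)$, $\lambda=\log(p_u/p)$ and $\xi=\max\{-1,\min(\lambda,T)\}$. Let $\iota$ be the integrand of $J_T(u)$. We have $\iota\ge cp$ where $\lambda<-1$, $\iota\ge c\lambda^2p$ where $|\lambda|\le1$, and $\iota\ge c\xi p_u$ where $\lambda>1$. Hence, with an absolute constant $C$,
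\[
Tp_u1_{\{\lambda>T\}}\le C\iota,\qquad\xi p_u-p_u+p\le C\iota,\qquad\xi^2p_u\le CT\iota.
\]
Integrating, we find that under $p_u$
\[
P(\lambda>T)\le CJ_T(u)/T,\qquad E\xi\le CJ_T(u),\qquad E\xi^2\le CTJ_T(u).
\]

Let $Z_j\in[0,\infty]$ be the likelihood ratio of $P_{\varsigma f_j}$ to $P_0$, and let $a=1/(2r+2)$. Then $\log Z_j$ is a sum of independent variables $\lambda_i$, and it is at most the sum of the corresponding $\xi_i$ unless some $\lambda_i$ exceeds $T$. By (\ref{budget}) and Chebyshev's inequality, for $\eta$ small enough,
\[
P_{\varsigma f_j}(Z_j>n^{a/2})\le C\zeta+\frac{C\zeta}{(a/2-C\zeta)^2}\le\frac\beta2.
\]
Put $Z=|G|^{-1}\sum_{j\in G}Z_j1_{\{Z_j\le n^{a/2}\}}$. Then $1-\beta/2\le E_0Z\le1$. The $Z_j$ are independent under $P_0$, so $\mathrm{Var}_0Z\le n^{a/2}/|G|\le n^{-a/2}$. Thus $E_0|Z-1|\le\beta$ for $n$ large, and
\[
\frac1{|G|}\sum_{j\in G}P_{\varsigma f_j}(A^c)\ge E_0(Z1_{A^c})\ge P_0(A^c)-\beta.\qedhere
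\]
\end{proof}

\subsection{The error law}\label{law}

Assume (CR) and put $\Gamma=\gamma+1$. Let $\sigma=F\bar F/p$ on $O$, and let $\Lambda=\log(F/\bar F)$, which is infinite outside $O$. Almost everywhere on $O$,
\begin{equation}\label{der}
\Lambda'=1/\sigma,\qquad|(\log p)'|\le\gamma\Lambda',\qquad|\sigma'|\le\Gamma.
\end{equation}
For $y\in O$ let $\Delta_u(y)=|\Lambda(y+u)-\Lambda(y)|$. If $|u|\le\sigma(y)/(2\Gamma)$, then $\sigma\ge\sigma(y)/2$ on the part of $O$ between $y$ and $y+u$. So $\Lambda$ is bounded there, which forces $y+u\in O$, and
\begin{equation}\label{loc}
\Delta_u(y)\le2|u|/\sigma(y),\qquad p(y+u)\ge p(y)/e\qquad\text{for }|u|\le\sigma(y)/(2\Gamma).
\end{equation}
For $0<\delta\le1$ and $y\in O$ define
\begin{align*}
v(y)&=\min\{1,\delta/\sigma(y)\},&V&=V(\delta)=Ev(\eps)^2,\\
D(y)&=\log\frac{\bar F(y)}{\bar F(y+\delta)}\in(0,\infty],&W&=E\big[\min\{D(\eps),T\}1_{\{D(\eps)>1\}}\big].
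\end{align*}
We shall use the elementary bound
\begin{equation}\label{hell}
\Big(\sqrt{P(\eps+u\in A)}-\sqrt{P(\eps\in A)}\Big)^2\le J_1(u)\qquad\text{for every Borel set }A.
\end{equation}

\begin{lemma}\label{info}
For $0<\delta\le1$:
\begin{itemize}
\item[(i)] $\cJ_1(\delta)\le CV$ and $V\le C\delta^{1/(2\Gamma)}$;
\item[(ii)] if $D(y)>1$, then $\bar F(y)\le CV$;
\item[(iii)] $\cJ_T(\delta)\le C(V+W)$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{der}), $|\log(p(y+u)/p(y))|\le\gamma\Delta_u(y)$ for $y\in O$. Split the integral $J_T(u)$ according to the sign of $p(y-u)-p(y)$, and substitute $y+u$ for $y$ where it is positive. This gives
\begin{equation}\label{split}
J_T(u)\le CE\big[\min(1,\Delta_u^2)+\min(1,\Delta_{-u}^2)+\min(T,\Delta_u)1_{\{\Delta_u>2\}}\big],
\end{equation}
all functions being evaluated at $\eps$. The same holds with $1$ in place of $T$. By (\ref{loc}), $\min(1,\Delta_{\pm u})\le2\Gamma v$ for $|u|\le\delta$. Hence $\cJ_1(\delta)\le CV$.

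From $|(\log\sigma)'|\le\Gamma\Lambda'$ we get $1/\sigma\le Ce^{\Gamma|\Lambda|}$. Since $\Lambda(\eps)$ is standard logistic,
\[
V\le E(\delta/\sigma(\eps))^{1/(2\Gamma)}\le C\delta^{1/(2\Gamma)}Ee^{|\Lambda(\eps)|/2}\le C\delta^{1/(2\Gamma)}.
\]
This proves (i). Part (ii) follows from (i) and (\ref{hell}) with $u=\delta$ and $A=(y+\delta,\infty)$.

For (iii), let $0\le u\le\delta$. Then $\Delta_u\le D+\tilde D$, where $\tilde D(y)=\log(F(y+\delta)/F(y))$. Therefore
\[
\min(T,\Delta_u)1_{\{\Delta_u>2\}}\le2\min(T,D)1_{\{D>1\}}+2\tilde D1_{\{\tilde D>1\}}.
\]
As in (ii), $\tilde D(y)>1$ implies $F(y+\delta)\le CV$, and so $\tilde D(y)\le\log_+(CV/F(y))$. Since $F(\eps)$ is uniform, $E\log_+(CV/F(\eps))\le CV$. Now (\ref{split}) gives (iii).
\end{proof}

The next lemma shows that a monotone score captures the term $V$.

\begin{lemma}\label{score}
For $0<\delta\le1$ there is a nondecreasing function $\psi_\delta:\mathbb R\to[-\frac12,\frac12]$, odd if $p$ is even, such that $E\psi_\delta(\eps)=0$ and the variables $X_\pm=\pm\psi_\delta(\eps\pm\delta)-\psi_\delta(\eps\pm\delta)^2$ satisfy
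\begin{equation}\label{mom}
EX_\pm\ge cV,\qquad EX_\pm^2\le CV.
\end{equation}
Moreover $V\simeq\cJ_1(\delta)$. For an arbitrary symmetric law, there is such an odd function for which (\ref{mom}) holds with $\delta^2$ in place of $V$.
\end{lemma}

\begin{proof}
Let $O'=\{V/4<F<1-V/4\}$. Let $\varphi$ vanish at the median and have derivative $(v/\sigma)1_{O'}$. By the Cauchy--Schwarz inequality,
\[
\|\varphi\|_\infty^2\le V\int_{V/4}^{1-V/4}\frac{dz}{z^2(1-z)^2}\le32.
\]
Next, $E\varphi(\eps)^2=2\int|\varphi|\varphi'\min(F,\bar F)\le4\int|\varphi|vp$, so $E\varphi(\eps)^2\le16V$. Let $\varphi_0=\varphi-E\varphi(\eps)$. The inequality $p_u\le2p+2(\sqrt{p_u}-\sqrt p)^2$ and Lemma \ref{info}(i) give $E\varphi_0(\eps\pm\delta)^2\le CV$.

By (\ref{loc}), $|F(z)-F(z\mp\delta)|\ge p(z)\sigma(z)v(z)/(2e\Gamma)$ on $O$. Hence
\[
\pm E\varphi_0(\eps\pm\delta)=\int\varphi'(z)|F(z)-F(z\mp\delta)|\,dz\ge\frac1{2e\Gamma}\int_{O'}v^2p\ge\frac V{4e\Gamma}.
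\]
So a sufficiently small constant multiple of $\varphi_0$ has the required properties. By Cauchy--Schwarz again, $cV\le\int\varphi_0(p_\delta-p)\le C\sqrt{VJ_1(\delta)}$, whence $V\le C\cJ_1(\delta)$.

For an arbitrary symmetric law, choose $A\ge1$ with $P(|\eps|\le A-1)\ge1/2$, and let $\psi_\delta(y)=\frac{\delta}{4A}\max\{-1,\min(1,y/A)\}$. Then $\pm E\psi_\delta(\eps\pm\delta)\ge\delta^2/(8A^2)$ and $\psi_\delta^2\le\delta^2/(16A^2)$.
\end{proof}

\subsection{Proofs of Propositions \ref{diam} and \ref{key}}

\subsubsection{Detection on a block}

A function $u$ is \emph{$\delta$-large} on a block $I$ if $u(x_i)\ge\delta$ for all $i\in I$, or $u(x_i)\le-\delta$ for all $i\in I$. The $j$-th block of $\cB_N$ \emph{lies in} an interval $U$ if $[(j-1)N/n,jN/n]\subset U$.

\begin{lemma}\label{geom}
There are an integer $Q$ and $c_0\in(0,1]$, depending only on $m$, with the following property. Let $U\subset[0,1]$ be a closed interval of length $h=QN/n$, and let $u$ be continuous with $\omega(u,h)\le c_0\delta$ and $\sup_U|u|\ge2\delta$. Then $u$ is $\delta$-large on one of the at most $Q$ blocks of $\cB_N$ that lie in $U$.
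\end{lemma}

\begin{proof}
By Whitney's theorem \cite{DL}, there is a polynomial $\pi$ of degree less than $m$ with $\sup_U|u-\pi|\le C_m\omega(u,h)$. This is at most $\delta/5$ if $c_0$ is small, and then $\sup_U|\pi|\ge9\delta/5$. Markov's inequality \cite{DL} gives $\sup_U|\pi'|\le2m^2h^{-1}\sup_U|\pi|$. So $|\pi|\ge\frac45\sup_U|\pi|$ on a subinterval of length $h/(10m^2)$. There $|u|\ge\delta$, with constant sign. For $Q=20m^2$ this subinterval has length $2N/n$, and a block lies in it.
\end{proof}

Fix $c_1>0$ with $2B_1(Qc_1)^t\le c_0$ for $t=r,s$. Given $\delta$, put $N_t=\lfloor c_1n\delta^{1/t}\rfloor$ and $h_t=QN_t/n$. Then
\begin{equation}\label{mod}
\omega(f-g,h_t)\le c_0\delta\qquad\text{for all }f,g\in\Sigma(t).
\end{equation}

\begin{lemma}\label{block}
There is $K_1$ such that the following holds when $\delta\in\{1,2^{-1},\dots,2^{-n}\}$ and $NV(\delta)\ge K_1T$. With probability at least $1-n^{-s-1}$, the vector $(\eps_i+u(x_i))_i$ violates (A1) simultaneously for all $u$ that are $\delta$-large on some block of $\cB_N$.
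\end{lemma}

\begin{proof}
In both constructions $\psi_\delta\in\Psi$. Let $X_{\pm,i}$ be the variables of Lemma \ref{score} built from $\eps_i$. By (\ref{mom}) and Bernstein's inequality, $P(\sum_{i\in I}X_{\pm,i}\le cNV/2)\le e^{-c'NV}$ for each block $I$. For $K_1$ large, all these sums, of which there are at most $2n$, exceed $\kappa T$ with the stated probability.

The map $z\mapsto z-z^2$ increases on $[-\frac12,\frac12]$. So if $\pm u(x_i)\ge\delta$ and $e_i=\eps_i+u(x_i)$, then $\pm\psi_\delta(e_i)-\psi_\delta(e_i)^2\ge X_{\pm,i}$. Summing over the block shows that (A1) fails.
\end{proof}

\begin{proof}[Proof of Proposition \ref{diam}]
Let $L>1$, and let $\delta$ be the power of two in $[Lw_n(t),2Lw_n(t))$. By (\ref{scale}), $n\delta^{1/t}\cJ_1(\delta)\ge L^{1/t}T$. Hence $N_t\to\infty$, and Lemma \ref{info}(i) gives $N_tV\ge K_1T$ for $L$ large. If $g\in\Sigma(t)$ and $\|f-g\|_\infty\ge2\delta$, then $f-g$ is $\delta$-large on a block of $\cB_{N_t}$, by (\ref{mod}) and Lemma \ref{geom}. Lemma \ref{block} excludes all such $g$ from $S_t$.

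For an arbitrary symmetric law, the same argument applies with $\delta^2$ in place of $V$ and $\cJ_1(\delta)$, and with $r_n(t)$ in place of $w_n(t)$.
\end{proof}

\subsubsection{Proof of Proposition \ref{key}}

At separation $\rho_n^*$, a bump may be missed with a probability that does not tend to zero. We therefore cannot take a union bound over locations, and we first reduce to a bounded number of blocks.

Let $L>1$ be large, and let $\delta$ be the power of two in $[L\rho_n^*,2L\rho_n^*)$. The constants $c,C$ below do not depend on $L$. Write $N=N_r$ and $M=|\cB_N|$. By (\ref{scale}) and Lemmas \ref{rates} and \ref{info}(i),
\begin{equation}\label{basic}
n\delta^{1/r}\cJ_T(\delta)\ge L^{1/r}T,\qquad n\delta^{1/r}V\ge c,\qquad2^{-n}\le\delta\le n^{-r/(2r+2)}.
\end{equation}
It follows that $N\ge c\delta^{-1/(2\Gamma)}$, $M\simeq\delta^{-1/r}$ and $N_sV\ge c\delta^{1/s-1/r}$. Hence there is $\theta\in(0,1)$, depending only on $r,s,\gamma$, such that for $n$ large
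\begin{equation}\label{poly}
N\ge n^{2\theta},\qquad M\ge n^{4\theta}(\delta n^{-2\theta})^{-1/s}\ge n^{4\theta},\qquad N_sV\ge K_1T.
\end{equation}

\medskip\noindent\emph{Step 1: reduction to boundedly many blocks.}
Suppose first that $NV\ge K_1T$. Then the proof of Proposition \ref{diam} shows that $\|f-g\|_\infty<2\delta$ for all $g\in S_r$, with probability at least $1-n^{-s-1}$.

Suppose next that $\omega(f,h_s)\le2^{m+4}\delta$. Every $g\in\Sigma(s)$ has $\omega(g,h_s)\le\delta$, so $\omega(f-g,h_s)\le c_0\delta'$ with $\delta'=2^{m+5}\delta/c_0$. If $\|f-g\|_\infty\ge2\delta'$, Lemma \ref{geom} shows that $f-g$ is $\delta'$-large, hence $\delta$-large, on a block of $\cB_{N_s}$. By (\ref{poly}), Lemma \ref{block} excludes all such $g$ from $S_s$.

In both cases the proposition holds with $L_2=2^{m+7}L/c_0$. We may thus assume
\begin{equation}\label{hard}
NV<K_1T,\qquad\omega(f,h_s)>2^{m+4}\delta,
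\end{equation}
and we shall show that $S_s$ is empty with probability at least $1-\alpha$.

Choose nodes $z_0,\dots,z_m$, with step at most $h_s$, at which the $m$-th difference of $f$ exceeds $2^{m+4}\delta$ in modulus. For every $g\in\Sigma(s)$, that of $f-g$ exceeds $2^{m+3}\delta$, so $\max_l|(f-g)(z_l)|\ge8\delta$. Fix an interval of length $h_r$ containing each $z_l$, and apply Lemma \ref{geom} with $4\delta$. We obtain a deterministic family $\mathcal I\subset\cB_N$ of at most $Q'=(m+1)Q$ blocks such that, for every $g\in\Sigma(s)$, the function $f-g$ is $4\delta$-large on a block of $\mathcal I$.

The density $p(-\cdot)$ satisfies (CR), with the same $V$ and $\cJ_T$, and reflection exchanges the two signs in (A2). It is therefore enough to prove that, with probability at least $1-\alpha/2$, no $g\in S_s$ satisfies $f-g\ge4\delta$ on a block of $\mathcal I$.

\medskip\noindent\emph{Step 2: these blocks contain enough extreme errors.}
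By Lemma \ref{info}(iii), (\ref{basic}) and (\ref{hard}), we have $NW\ge L'T$ with $L'=cL^{1/r}-K_1$. We take $L$ so large that $L'\ge1$. Let
\[
G_i=\min\{D(\eps_i),T\}1_{\{D(\eps_i)>1\}}.
\]
These variables have mean $W$ and variance at most $TW$. By Chebyshev's inequality, with probability at least $1-4Q'/L'$,
\begin{equation}\label{signal}
\sum_{i\in I}G_i\ge L'T/2\qquad\text{for all }I\in\mathcal I.
\end{equation}

Let $y_*=\inf\{y\in O:D(y)>1\}$ and $q=\bar F(y_*)$; the set is nonempty because $W>0$. Lemma \ref{info} gives $q\le CV\to0$. So $y_*$ lies in $O$, above the median, and $D(y_*)\ge1$ by continuity. Also $W\le Tq$. In summary,
\begin{equation}\label{q}
1\le Nq\le CT,\qquad\bar F(y_*+\delta)\le q/e,\qquad G_i>0\ \Rightarrow\ \eps_i\ge y_*.
\end{equation}

\medskip\noindent\emph{Step 3: accepted residuals are barely contaminated.}
This step is needed only when the law is unknown. We claim that, with probability $1-o(1)$ uniformly in $f$, every $g\in S_s$ satisfies
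\begin{equation}\label{clean}
\#\{j:\ (f-g)(x_j)>3\delta,\ \ Y_j-g(x_j)>y_*\}\le Mn^{-\theta/2}.
\end{equation}

Let $b=\lceil T^{r+1}\rceil\delta$ and $\mathcal H=\{g\in\Sigma(s):\|f-g\|_\infty\le b\}$. By Proposition \ref{diam} and Lemma \ref{rates}, $S_s\subset\mathcal H$ with probability $1-o(1)$. Call an index $j$ \emph{extreme} if $|\eps_j|>y_*-b$. By symmetry, (\ref{hell}), Lemmas \ref{rates} and \ref{info}(i), (\ref{hard}) and (\ref{q}), this has probability at most
\[
2\bar F(y_*-b)\le4q+4J_1(b)\le CT^{2r+3}/N\le\Theta/(4N),\qquad\Theta=T^{2r+4}.
\]
By Chernoff's bound, a given run of length $N$ contains more than $\Theta$ extreme indices with probability at most $e^{-\Theta/2}$. So the event $\Omega_1$ that no run of length $N$ does has probability $1-o(1)$.

Consider the score $\psi(y)=\mathrm{sign}(y)\min\{1,(|y|-y_*)_+/\delta\}$, which belongs to $\Psi$ and is $1/\delta$-Lipschitz. If $|u|\le b$, then $\psi(\eps_j+u)=0$ unless $j$ is extreme. If $u\ge\delta$, symmetry and (\ref{q}) give
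\begin{equation}\label{mean}
E\psi(\eps+u)=\frac1\delta\int_{y_*}^{y_*+\delta}\big(\bar F(y-u)-\bar F(y+u)\big)\,dy\ge\bar F(y_*)-\bar F(y_*+\delta)\ge\frac1{2N}.
\end{equation}
For $g\in\mathcal H$ and $I\in\cB_N$, let $e_i=Y_i-g(x_i)$, $\mu_i=E\psi(e_i)$ and
\[
X_I(g)=\sum_{i,j\in I,\ i\ne j}\psi(e_i)\psi(e_j).
\]
Then $|\mu_i|\le\Theta/N$ and $EX_I(g)=(\sum_I\mu_i)^2-\sum_I\mu_i^2$. So $EX_I(g)\ge-\Theta^2/N$ for every block. By (\ref{mean}), $EX_I(g)\ge1/4-\Theta^2/N$ if $f-g$ is $\delta$-large on $I$.

Call $g\in\mathcal H$ \emph{dense} if $f-g$ is $\delta$-large on at least $Mn^{-\theta}$ blocks of $\cB_N$. Let $X_I'(g)=X_I(g)$ if $I$ has at most $\Theta$ extreme indices, and $X_I'(g)=0$ otherwise. These variables are independent over $I$ and bounded by $\Theta^2$, and $|EX_I'(g)-EX_I(g)|\le n^2e^{-\Theta/2}$. For dense $g$, (\ref{poly}) therefore gives $\sum_IEX_I'(g)\ge Mn^{-\theta}/5$. By Hoeffding's inequality,
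\[
P_f\Big(\sum_IX_I'(g)<Mn^{-\theta}/10\Big)\le\exp\Big(-\frac{Mn^{-2\theta}}{200\,\Theta^4}\Big).
\]

The sup-norm metric entropy of $\Sigma(s)$ at radius $\tau\le1$ is at most $C\tau^{-1/s}$ \cite[Section 4.3]{GNbook}. By (\ref{poly}), $\mathcal H$ thus contains a deterministic $\delta n^{-2\theta}$-net $\mathcal G$ with $\log|\mathcal G|\le CMn^{-4\theta}$. A union bound shows that, with probability $1-o(1)$, the event $\Omega_1$ occurs, $S_s\subset\mathcal H$, and $\sum_IX_I(g_0)\ge Mn^{-\theta}/10$ for all dense $g_0\in\mathcal G$. We work on this event.

Let $g\in S_s$, and let $g_0\in\mathcal G$ be within $\delta n^{-2\theta}$ of $g$. Then $|X_I(g)-X_I(g_0)|\le2\Theta^2n^{-2\theta}$ for each block. If $g_0$ were dense, (\ref{poly}) would give
\[
\sum_IX_I(g)\ge Mn^{-\theta}/20>\kappa T\Theta\sqrt M,
\]
which contradicts (A3). So $g_0$ is not dense.

Cover $[0,1]$ by closed subintervals of length $h_r$, all but the last having disjoint interiors. If $(f-g)(x_j)>3\delta$, then $(f-g_0)(x_j)\ge2\delta$. By Lemma \ref{geom}, $f-g_0$ is then $\delta$-large on a block lying in the interval that contains $x_j$. This can happen in at most $Mn^{-\theta}+1$ of the intervals, and each contains at most $(Q+1)\Theta$ extreme indices. Every index counted in (\ref{clean}) is extreme, so (\ref{clean}) follows.

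\medskip\noindent\emph{Step 4: rejection by (A2).}
Let $k=\lceil16nq/\alpha\rceil$, so that $1\le k\le n$. Suppose that $g\in S_s$ satisfies $f-g\ge4\delta$ on $I\in\mathcal I$, and let $e_j=Y_j-g(x_j)$. We claim that, outside an event of probability $\alpha/8+o(1)$ which does not depend on $g$,
\begin{equation}\label{rank}
R_i^+\le k\max\{e^{-D(\eps_i)},n^{-\theta/2}\}\qquad\text{for all }i\in I\text{ with }G_i>0.
\end{equation}
For such $i$, (\ref{q}) gives $\bar F(\eps_i+\delta)\le qe^{-D(\eps_i)}$. This proves (\ref{rank}) when the law is known.

When it is unknown, we use Daniels' theorem \cite[Chapter 9]{SW}: for $\lambda\ge1$, with probability $1-1/\lambda$ one has $\#\{j:\eps_j\ge y\}\le\lambda n\bar F(y)$ for all $y$. Take $\lambda=8/\alpha$. If $e_j\ge e_i$, then $e_j\ge\eps_i+4\delta>y_*$. So either $\eps_j\ge\eps_i+\delta$, or $j$ is counted in (\ref{clean}). Since $M\le n/N\le nq$,
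\[
R_i^+\le\frac8\alpha nqe^{-D(\eps_i)}+nq\,n^{-\theta/2},
\]
which implies (\ref{rank}).

By (\ref{rank}), $\log_+(k/R_i^+)\ge\theta G_i/2$ for all $i\in I$. On the event (\ref{signal}), the left-hand side of (A2) is therefore at least $\theta L'T/4$. By (\ref{q}), the right-hand side is at most $(C/\alpha+\kappa)T$. For $L$ large this contradicts $g\in S_s$. The exceptional events have total probability at most $4Q'/L'+\alpha/8+o(1)$, which is less than $\alpha/2$ for $L$ and $n$ large. \qed

\subsection{Concentration inequalities: proof of Proposition \ref{null}}

We show that each condition fails at $e=(\eps_i)_i$ with probability at most $Cn^{C-c\kappa}$, where $c$ and $C$ are absolute and $\kappa\ge1$. The proposition follows by taking $\kappa$ large. Under symmetry we write $\eps_i=\xi_i|\eps_i|$, with independent uniform signs $\xi_i$ that are independent of the moduli.

\medskip\noindent\emph{Condition (A1).}
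Suppose the law is known. We have $e^{z-z^2}\le1+z$ for $|z|\le1/2$, and $E\psi_\delta(\eps)=0$. Hence $E\exp\sum_{i\in I}(\pm\psi_\delta(\eps_i)-\psi_\delta(\eps_i)^2)\le1$. By Markov's inequality, each run and each score contribute a probability of at most $2n^{-\kappa}$.

Suppose it is unknown. Fix a run $I$, condition on the moduli, and relabel $I$ as $1,\dots,|I|$ by decreasing modulus. For every $\psi\in\Psi$, the numbers $a_l=\psi(|\eps_l|)$ are nonnegative and nonincreasing. For $2^j\le|I|$, let $\Xi_j$ be the largest absolute partial sum of the $\xi_l$ over $2^j\le l<2^{j+1}$, $l\le|I|$. Summation by parts and the bound $\sum_la_l^2\ge\sum_j2^{j-1}a_{2^j}^2$ give
\[
\Big|\sum_la_l\xi_l\Big|-\sum_la_l^2\le\sum_j\big(a_{2^j}\Xi_j-2^{j-1}a_{2^j}^2\big)\le\sum_j2^{-j-1}\Xi_j^2.
\]
The last sum does not depend on $\psi$. The $\Xi_j$ are independent, and $P(\Xi_j\ge2^{j/2}x)\le2e^{-x^2/2}$ by the maximal form of Hoeffding's inequality. Hence $E\exp(2^{-j-2}\Xi_j^2)\le3$. So each run contributes at most $3^{1+\log_2n}n^{-\kappa/2}$.

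\medskip\noindent\emph{Condition (A2).}
If $R$ is uniform on $(0,n)$ or on $\{1,\dots,n\}$, then
\[
E\exp\big(\tfrac12\log_+(k/R)\big)\le1+\frac1n\int_0^k\big(\sqrt{k/z}-1\big)\,dz=1+\frac kn.
\]
When the law is known, the $R_i^+$ are independent and uniform on $(0,n)$. When it is unknown, breaking ties at random can only decrease the $R_i^+$, and it turns them into a uniform permutation. The expectation of a continuous convex function of a sum is no larger under sampling without replacement than with replacement \cite[Theorem 4]{Hoe}. In both cases, therefore,
\[
E\exp\Big(\tfrac12\sum_{i\in I}\log_+(k/R_i^+)\Big)\le e^{|I|k/n}.
\]
The same holds for $R_i^-$. Each choice of $I$, $k$ and sign contributes at most $n^{-\kappa/2}$.

\medskip\noindent\emph{Condition (A3).}
Fix $N$ and condition on the moduli. Let $E_l$ be the set of indices of the $l$ largest moduli, ties being broken by index. Let $A_{ll'}$ be the matrix whose $(i,j)$ entry is $1$ if $i\in E_l$ and $j\in E_{l'}$ are distinct and in the same block, and $0$ otherwise. The Hanson--Wright inequality \cite{RV} implies that, for any matrix $A$ with zero diagonal and any $x\ge1$,
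\[
P(\xi^\top A\xi>x\|A\|_{HS})\le2e^{-cx}.
\]
So, outside probability $2n^{2-c\kappa}$, we have $\xi^\top A_{ll'}\xi\le\kappa T\|A_{ll'}\|_{HS}$ for all $l,l'$.

Any $\psi\in\Psi$ can be written on the sample as $\psi(|\eps_i|)=\sum_l\pi_l1_{\{i\in E_l\}}$, with $\pi_l\ge0$ and $\sum_l\pi_l\le1$. If $\pi_l>0$, then $\psi(\eps_i)\ne0$ for all $i\in E_l$. Thus, whenever $\pi_l\pi_{l'}>0$, the quantity $\kappa T\|A_{ll'}\|_{HS}$ is at most the right-hand side of (A3). The left-hand side equals $\sum_{l,l'}\pi_l\pi_{l'}\xi^\top A_{ll'}\xi$, so (A3) holds for all $\psi$. A union bound over $N$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}

Write $w_n=w_n(r)$. For $1\le T_1\le T_2$ we have $J_{T_1}\le J_{T_2}\le(T_2/T_1)J_{T_1}$. By Lemma \ref{rates}, it follows that $\cJ_{\log(1/\delta)}(\delta)\simeq\cJ_T(\delta)$ when $\delta/w_n$ stays in a compact subset of $(0,\infty)$. For $n$ large, the constants depend only on $r$.

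Suppose that $\cJ_{\log(1/\delta)}(\delta)=O(\cJ_1(\delta))$. For $\delta=\eta w_n$ with $\eta$ small, (\ref{scale}) gives $n\delta^{1/r}\cJ_T(\delta)\le C\eta^{1/r}T<T$. Hence $\rho_n^*\ge\eta w_n$.

Conversely, suppose that $\rho_n^*>2\eta w_n$ for some $\eta>0$ and all large $n$. For $\delta\in[\eta w_n,2\eta w_n]$, Lemma \ref{rates} gives
\[
n\delta^{1/r}\cJ_T(\delta)<T=nw_n^{1/r}\cJ_1(w_n)\le Cn\delta^{1/r}\cJ_1(\delta).
\]
The middle identity and the monotonicity of $\cJ_1$ show that $w_{n+1}/w_n\to1$. So these intervals cover all small $\delta>0$, and the criterion follows.

For the table, recall that $\cJ_1\simeq V$ and $\cJ_1\le\cJ_T\le C(V+W)$.

In the first row, $1/\sigma(y)$ is $O(1+|y|)$ for Gaussian errors and bounded for the others. So $E\sigma(\eps)^{-3}<\infty$ and $V\simeq\delta^2$. By (\ref{loc}), $W\le TP(\sigma(\eps)<2\Gamma\delta)\le CT\delta^3$. Hence $\cJ_T(\delta)\simeq\delta^2$ for $\delta\le1/T$.

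In the second row, $\sigma(y)\simeq\min(y,1)$, so $V\simeq\delta^a$. The hazard rate $p/\bar F$ is at most $C(1+y^{a-1}1_{\{y\le1\}})$. Hence $\sup_yD(y)\to0$ as $\delta\to0$. For small $\delta$ we get $W=0$ and $\cJ_T(\delta)\simeq\delta^a$.

In the third row, $\sigma(y)\simeq1-|y|$, so again $V\simeq\delta^a$. For both signs, $J_T(\pm\delta)\ge TP(|\eps\pm\delta|\ge1)\ge cT\delta^a$. Together with $\cJ_T\le T\cJ_1$, this gives $\cJ_T(\delta)\simeq T\delta^a$.

Substituting these orders in (\ref{w}) and (\ref{rho}) gives the table. \qed

\end{document}
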